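# The number of blocking factors in adjusted orthogonal multi-way designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagchi and Bagchi (2020) studied three series of multi-way designs in which each blocking factor forms a BIBD with the treatments and any two blocking factors are adjusted orthogonal. With $s=ht+1$ levels ($h,t\ge2$), these designs have $h$, $t$ and $(s+1)/4$ blocking factors respectively. We ask how many factors a design with these properties can have when all the other parameters are unchanged.

For the first series, $h$ is the maximum. For the second we prove the upper bound $t^2+t-1$ and show that its order cannot be lowered: if $t+1\ge27$ is a power of $3$, then $(t+1)^2/27$ factors are possible for infinitely many (very large) $s$. For the third, using elliptic curves, we obtain $\lfloor(\sqrt s+1)^2/4\rfloor$ factors for every prime $s\ge5$, and at most one fewer for every odd prime power $s\ge5$.

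## 1 Introduction

Cheng (1978) studied optimality in the presence of several completely crossed blocking factors. Mukhopadhyay and Mukhopadhyay (1984) allowed the factors to form an orthogonal array. In such settings, the number of heterogeneity directions that can be eliminated is governed by the theory of orthogonal arrays.

Bagchi and Bagchi (2020, 2021) considered three settings with non-orthogonal blocking factors, and designs $d_1^*,d_2^*,d_3^*$ in them. The first two are duals of main effect plans of Morgan and Uddin (1996). They exist for every prime power $s=ht+1$ and have $h$ and $t$ blocking factors respectively. The third extends the Paley triple arrays of Preece, Wallis and Yucas (2005) to $(s+1)/4$ blocking factors, for prime powers $s\equiv3\pmod4$. All three are duals of balanced plans orthogonal through the block factor (POTBs) [see Bagchi (2010)].

The closest other work appears to be the following. Theorem 3.2 of Bagchi (2007), applied to a Steiner 2-design whose block size $t+1$ is a prime power, gives $t+1$ factors with the parameters of $d_2^*$. Theorem 3.6 of Bagchi (2015) multiplies the number of factors of a balanced POTB, but it also multiplies the number of runs. We know of no earlier design with the parameters of $d_2^*$ and more than $t+1$ factors.

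In this paper we fix the numbers of units, treatments and levels, and the incidence matrices between blocking factors. We then ask how far the number of blocking factors can be increased without losing balance or adjusted orthogonality.

Section 2 describes the set up. Section 3 gives upper bounds [see Theorem 3.1]. They show that $d_1^*$ cannot be improved, and that the parameters of $d_2^*$ allow at most $t^2+t-1$ factors, however large $s$ is. In Section 4.1 we reach this bound up to a factor $27$, when $t+1\ge27$ is a power of $3$ and $s$ is a large prime power in a suitable residue class [see Theorem 4.1]. In Section 4.2 we attach a design with the parameters of $d_3^*$ to each Legendre elliptic curve with non-square parameter. Its number of factors is a quarter of the number of points of the curve. This improves on $d_3^*$ for every prime power $s\ge7$ with $s\equiv3\pmod4$, and it covers $s\equiv1\pmod4$ as well [see Theorems 4.2 and 4.3].

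## 2 Preliminaries

**Notation 2.1** There are $n$ units, a treatment factor $V$ with $v$ levels, and a set $\mathcal B$ of $m$ blocking factors. The factor $B$ has $s_B$ levels, and $X_B$ is its $0$–$1$ unit-versus-level matrix. We put $N_B=X_V'X_B$ and $M_{AB}=X_A'X_B$. The *setting* is the allotment of the levels of the blocking factors to the units.

We use the additive fixed effects model with uncorrelated errors of equal variance. The information matrix for the treatments in a design $d$ is $C_d$. The projection onto the column space of a matrix $Y$ is $P_Y$, and $P_V=P_{X_V}$. An all-one matrix is denoted by $J$.

**Definition 2.1** A multi-way design is *adjusted orthogonal and balanced* (AOB) if the following hold.

(a) Every treatment is applied to $r\ge2$ units.

(b) For every $B\in\mathcal B$, $N_B'$ is the incidence matrix of a BIBD, with the levels of $B$ as points and the treatments as blocks.

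(c) $N_A'N_B=rM_{AB}$ for all $A\ne B$ in $\mathcal B$.

Condition (c) is the adjusted orthogonality of Eccleston and Russell (1977). The next lemma records why these designs are of interest. Its proof is a standard duality argument [compare Shah, Raghavarao and Khatri (1976)], for which we claim no novelty.

**Lemma 2.1** An AOB design satisfies $\sum_B(s_B-1)\le n-v$. It is connected, and it is D-optimal among the equireplicate designs for $v$ treatments in its setting.

**Proof :** Let the columns of $O_B$ be an orthonormal basis of the contrasts in $\mathbb R^{s_B}$, and let $Y=[X_BO_B:B\in\mathcal B]$. By (b), $Y'1_n=0$. For an equireplicate design in the setting put $G=Y'(I-P_V)Y$. The $B$th diagonal block of $G$ has trace
$$n-r^{-1}\operatorname{tr}(N_B'N_B)\le n-v.$$

For the AOB design, $G$ is block diagonal with blocks $\frac{n-v}{s_B-1}I$. Hence $Y$ has full column rank, and $\sum_B(s_B-1)\le\operatorname{rank}(I-P_V)=n-v$. By Fischer's inequality and the arithmetic-geometric mean inequality, this design maximises $\det G$. Finally, the product of the eigenvalues of $C_d$ on the treatment contrasts is
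$$r^{v-1}\det(I-r^{-1}X_V'P_YX_V)=r^{v-1}\det G/\det(Y'Y).\qquad\Box$$

**Remark 2.1:** We make no claim of M-optimality. The proofs of M-optimality of $d_2^*$ and $d_3^*$ in Bagchi and Bagchi (2020) use the inequality $\operatorname{tr}(HH')\ge m^2vr$, where $H$ is a sum of $m$ integer matrices with $v$ rows and row sums $r$. This fails for $H=(1\;0)+(0\;1)$. Nothing below depends on those theorems.

**Notation 2.2** Let $s=ht+1$, where $h,t\ge2$ are integers. We consider three types of parameters.

- *Type 1:* $v=hs$, $r=t$, every $s_B=s$, and $M_{AB}=J-I$ for $A\neq B$.
- *Type 2:* $v=hs$, $r=t+1$, every $s_B=s$, and $M_{AB}=(h-1)I+J$ for $A\ne B$.
- *Type 3:* $h=2$, $v=2s$ and $r=(s+1)/2$. One factor, named $\infty$, has $s+1$ levels and the others have $s$. For distinct $s$-level factors $A,B$ we have $M_{AB}=I+J$ and $M_{A\infty}=J$.

The largest number of blocking factors in an AOB design of these types is denoted by $m_1(s,t)$, $m_2(s,t)$ and $m_3(s)$ respectively. The maximum is taken over all settings of the given type, and is $0$ if there is no such design.

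## 3 Upper bounds on the number of blocking factors

**Theorem 3.1** For the parameters of Notation 2.2,

(a) $m_1(s,t)\le h$;

(b) $m_2(s,t)\le\min\{s,\;t^2+t-1\}$;

(c) $m_3(s)\le s-1$.

The main point is the second bound in (b). For this we look only at the treatments which occur with two given levels. The following notions describe what is seen there, and they will also be used in the construction.

**Definition 3.1** Let $K$ be a set of size $r$. For maps $p,q:\mathcal B\to K$, let $L(p,q)$ be the $m\times m$ matrix whose $(A,B)$th entry is $1$ if $p(A)=q(B)$ and $0$ otherwise.

(a) The pair $(p,q)$ is a *link* if $p(B)\ne q(B)$ for every $B$.

(b) A *tiling* is a list of $r$ links whose matrices add up to $J-I$.

(c) A *panel* is a family of $r$ maps $p_x:\mathcal B\to K$ such that, for every $B$, $x\mapsto p_x(B)$ is a bijection onto $K$.

**Lemma 3.1** If an AOB design of type 2 with $m\ge2$ factors exists, then so does a tiling with the same $m$ and $r$.

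**Proof :** Each column of each $N_B$ is a $0$–$1$ vector with $hr$ ones. The diagonal entries of $N_A'N_B=rM_{AB}$ are also $hr$. So all the $N_B$ are equal. The off-diagonal entries now show that two fixed levels $x\ne y$ occur together with exactly $r$ treatments.

Identify the units of the $j$th such treatment with $K$. Among these units, let $p^j(B)$ be the one at which $B$ has level $x$, and $q^j(B)$ the one at which $B$ has level $y$. Then $(p^j,q^j)$ is a link. For $A\ne B$, the $(A,B)$th entry of $\sum_jL(p^j,q^j)$ is $M_{AB}(x,y)=1$. $\Box$

A tiling is a special kind of 1-cross intersecting set pair system, and the first step below refines the usual rank bound for such systems [see Füredi, Gyárfás and Király (2023)].

**Lemma 3.2** If a tiling exists and $r\ge3$, then $m\le r(r-1)-1$.

**Proof :** Let $(p^j,q^j)$, $1\le j\le r$, be the tiling. Let $P$ be the $m\times r^2$ matrix whose entry in row $B$ and column $(j,u)$ is $1$ if $p^j(B)=u$ and $0$ otherwise. Define $Q$ likewise from the $q^j$. Then $PQ'=J-I$.

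The matrix $\Pi=I_r\otimes(I_r-r^{-1}J_r)$ is a projection of rank $r(r-1)$, and $P(I-\Pi)Q'=J$. Hence
$$P\Pi Q'=-I_m,$$
so that $m\le r(r-1)$.

Suppose equality holds. The matrix $T=-\Pi Q'P\Pi$ is idempotent with trace $m$, so it has the same column space as $\Pi$. Thus $T=T\Pi=\Pi$.

Fix $u\in K$. Let $a_j$ and $b_j$ be the numbers of factors with $q^j(B)=u$ and with $p^j(B)=u$ respectively. Let $z_{ij}$ be the number with $q^i(B)=p^j(B)=u$. The $((i,u),(j,u))$th entry of $-T$ is
$$z_{ij}-\frac{a_i+b_j}{r}+\frac{r-1}{r}.$$
For $i\ne j$ this entry is $0$, which gives $a_i+b_j\equiv-1\pmod r$. For $i=j$ it is $-(r-1)/r$, and $z_{jj}=0$, which gives $a_j+b_j\equiv-2\pmod r$. So $a_1+a_2+b_1+b_2$ is congruent to both $-2$ and $-4$ modulo $r$. This is impossible for $r\ge3$. $\Box$

**Proof of Theorem 3.1 :** (a) For $A\ne B$, the diagonal of $N_A'N_B$ is zero. So the sets of $t$ levels which the various factors take on a fixed treatment are disjoint. Hence $mt\le ht+1$, that is, $m\le h$.

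(b) Here $n-v=s(s-1)$, so Lemma 2.1 gives $m\le s$. Lemmas 3.1 and 3.2 give the other bound.

(c) Lemma 2.1 gives $m(s-1)+1\le s(s-1)$. $\Box$

**Remark 3.1:** For a prime power $s$, the design $d_1^*$ attains the bound in (a). Indeed, its $i$th factor takes the levels $x+C_{i+j}$ on the treatment $(x,j)$, where the $C_i$ are the cyclotomic classes of index $h$. For $y\ne y'$, the number of $x$ with $(y-x)/(y'-x)\in C_{i-i'}$ is $t$ if $i\neq i'$ and $t-1$ if $i=i'$. So $d_1^*$ is AOB.

## 4 Two series of designs with more blocking factors

### 4.1 Designs of type 2

**Theorem 4.1** Let $t+1\ge27$ be a power of $3$. There is an even multiple $\kappa$ of $t$ such that
$$m_2(s,t)\ge(t+1)^2/27$$
for every sufficiently large prime power $s\equiv\kappa+1\pmod{2\kappa}$.

By Dirichlet's theorem there are infinitely many such $s$. The bound exceeds $t+1$ as soon as $t+1\ge81$.

In a design of type 2, each treatment gives a panel and each pair of levels gives a tiling. We first show that a design can be assembled from any lists of panels and tilings which are made up of the same links. Then we construct such lists.

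**Definition 4.1** Two links are *similar* if the matrix of one is obtained from the matrix of the other, or from its transpose, by a simultaneous permutation of rows and columns. The *links of a panel* are the $\binom r2$ links $(p_x,p_y)$, one for each unordered pair $x\neq y$. The *digraph* of a link $(p,q)$ has vertex set $K$, and one arc from $q(B)$ to $p(B)$ for each $B$.

Since $L(q,p)=L(p,q)'$, the links of a panel are well defined up to similarity. Links with isomorphic digraphs are similar.

We use the cyclotomic method of Wilson (1972), and the following result from that paper. *Let $s\equiv1\pmod\kappa$ be a prime power with $s>\kappa^{r(r-1)}$, and let $D_0$ be the subgroup of index $\kappa$ in the multiplicative group of the field $F$ of order $s$. Suppose a coset of $D_0$ is prescribed for each pair $1\le i<j\le r$. Then there are $z_1,\dots,z_r\in F$ such that each $z_j-z_i$ lies in its prescribed coset.*

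**Lemma 4.1** Let $r=t+1$. Suppose that a finite non-empty list of panels and a list of tilings contain the same number of links from each similarity class. Then there is an even multiple $\kappa$ of $t$ such that $m_2(s,t)\ge m$ for every sufficiently large prime power $s\equiv\kappa+1\pmod{2\kappa}$.

**Proof :** Replace each panel and each tiling by its $m!$ images under the permutations of $\mathcal B$. The links of the panels can now be matched one-to-one with the links of the tilings, so that matched links have equal or transposed matrices. Orient each pair $\{x,y\}$ in each panel as $(x,y)$, in such a way that $L(p_x,p_y)$ equals the matrix of its mate.

Suppose there are now $\sigma$ panels and $\tau$ tilings, the latter numbered $0,\dots,\tau-1$. Counting links gives $\sigma t=2\tau$. Let $\kappa=2\tau$, and let $s$ be as in the statement. Number the cosets $D_0,\dots,D_{\kappa-1}$ by the powers of a primitive element. As $(s-1)/\kappa$ is odd, $-1\in D_\tau$. By Wilson's theorem, choose elements $z_x\in F$ for each panel so that $z_y-z_x\in D_l$ whenever the oriented pair $(x,y)$ has its mate in tiling $l$.

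**The design :** A treatment is a triple consisting of a panel, an element $a\in D_0$ and an element $b\in F$. So $v=\sigma s(s-1)/\kappa=hs$. The units of a treatment are indexed by $K$, and the factor $B$ has level $az_x+b$ on the unit $p_x(B)$. All the $N_B$ are then equal to one $0$–$1$ matrix $N$.

Any two distinct levels can be ordered as $\lambda,\lambda'$ in exactly one way so that $\lambda'-\lambda\in D_l$ with $0\le l<\tau$. The equations
$$az_x+b=\lambda,\qquad az_y+b=\lambda'$$
have a solution with $a\in D_0$ if and only if $(x,y)$ is an oriented pair with its mate in tiling $l$. The solution is then unique. Hence exactly $r$ treatments contain both levels. So $N'$ is the incidence matrix of a BIBD, with replication number $r(s-1)/t=hr$.

The matrices $L(p_x,p_y)$ of these $r$ pairs add up to $J-I$. Therefore $M_{AB}(\lambda,\lambda')=M_{BA}(\lambda,\lambda')=1$ for $A\ne B$. The diagonal entries of $M_{AB}$ must then be $hr-(s-1)=h$. Thus $M_{AB}=(h-1)I+J$ and $N'N=rM_{AB}$. $\Box$

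**Notation 4.1** For the rest of Section 4.1, let $r=27g$ with $g=3^f$, and let $m=rg$. We take $K=\mathbb Z_3\times\mathbb Z_3\times Z$, where $Z$ is the elementary abelian group of order $3g$. Let $\phi:K\to\mathbb Z_3$ be the first coordinate, $H$ its kernel, and $\mathbf e=(1,0,0)$. Put
$$\rho=\frac{r-3}{2r}<\frac12 .$$

**Definition 4.2** (a) A link is *invariant* if its digraph, with multiplicities, is invariant under the translations by $H$. The out-degree of a vertex $c$ then depends only on $\phi(c)$. The multiset of these three out-degrees is the *profile* of the link.

(b) An invariant link $(p,q)$ is *flat* if $p-q$ is a constant element of $H\setminus\{0\}$. It is *cyclic* if $\phi(p-q)$ is a non-zero constant.

(c) A link is *plain* if its digraph consists of $r/3$ disjoint directed triangles, with every arc repeated $g$ times.

For each entry $k$ of its profile, the digraph of a flat link has $r/9$ directed triangles with every arc repeated $k$ times. So flat links with the same profile are similar. Those with profile $\{g,g,g\}$ are plain.

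We call a rationally weighted collection of links *realisable* if, up to similarity, it is a non-negative rational combination of the collections of links of panels.

**Lemma 4.2** The following are realisable:

(a) a link with zero matrix;

(b) a plain link;

(c) a cyclic link with weight $1$, together with a flat link of the same profile with weight $\rho$.

**Proof :** For (a) use the panel $p_x(B)=x$. For (b) use $p_x=\omega+x$, where $\omega:\mathcal B\to K$ is $g$-to-one.

For (c), let $(p,q)$ be the cyclic link. Replacing it by $(-p,-q)$ if necessary, we may write $p=q+\mathbf e+\gamma$ with $\gamma:\mathcal B\to H$. Put
$$p_x=q+x+\phi(x)\gamma,\qquad x\in K.$$
This is a panel, since $x\mapsto x+\phi(x)\gamma(B)$ permutes each coset of $H$.

Let $j=x-y\neq0$, so that $p_x-p_y=j+\phi(j)\gamma$. By invariance, the maps $(q+\phi(y)\gamma,\gamma)$ and $(q,\gamma)$ take each value equally often. Hence the digraph of $(p_x,p_y)$ is a translate of the digraph of
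$$(q+j+\phi(j)\gamma,\;q).\tag{4.1}$$

If $j\in H$, then (4.1) is flat and has the profile of $(p,q)$. If $j\notin H$, order $x,y$ so that $\phi(j)=1$. The map $c\mapsto c+\phi(c)(j-\mathbf e)$ moves each vertex within its coset of $H$, and it changes the difference $\mathbf e+\gamma$ into $j+\gamma$. By invariance, it carries the digraph of $(p,q)$ onto that of (4.1).

The first case occurs for $r(r-3)/6$ unordered pairs and the second for $r^2/3$. The ratio of these numbers is $\rho$. $\Box$

We now construct a tiling. Fix $Z_0\subset Z$ with $0\in Z_0$ and $|Z_0|=g$, and take $\mathcal B=K\times Z_0$. For $B=(c,a)$ put $\omega(B)=c$, and call $(1,\phi(c),a)\in K$ the *colour* of $B$. There are $3g$ colours.

**Lemma 4.3** There is a tiling $(p^j,q^j)$, $j\in K$, with the following properties.

(a) If $j$ is a colour, the $j$th link is cyclic with profile $\{g+1,g,g-1\}$.

(b) If $j=0$ or $j=-\mathbf e$, the $j$th link is cyclic with profile $\{g,g,g\}$.

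(c) For every other $j$, the $j$th link is the plain link $(\omega+j,\omega)$.

**Proof :** Start with $p^j=\omega+j$ and $q^j=\omega$ for all $j\in K$. The matrices add up to $J$. We remove the diagonal in two steps.

*Step 1.* For each $B$, with $c=\omega(B)$ and colour $j$, reset
$$q^0(B)=c-j,\qquad q^j(B)=c+j.$$
This interchanges two of the values $q^i(B)-i$, $i\in K$, so these values still run through $K$. Now $p^i(A)=q^i(B)$ means that $\omega(A)=q^i(B)-i$. Hence the matrices still add up to $J$.

*Step 2.* For each $B$, with $c$ and $j$ as before, reset
$$p^j(B)=c-\mathbf e,\qquad p^{-\mathbf e}(B)=c+j.$$
This affects only row $B$ of the matrices of the links $j$ and $-\mathbf e$.

In Step 1, the map $q^j$ was changed at one factor in each fibre of $\omega$ over the coset $c+H$, and the new values lie in $c+\mathbf e+H$. Consequently
$$(q^j)^{-1}(c+j)=\omega^{-1}(c+j)\cup\{B\},\qquad (q^j)^{-1}(c-\mathbf e)=\omega^{-1}(c-\mathbf e).$$
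Also $q^{-\mathbf e}=\omega$. So before Step 2 the two rows have supports $\omega^{-1}(c+j)\cup\{B\}$ and $\omega^{-1}(c-\mathbf e)$. Afterwards they have supports $\omega^{-1}(c-\mathbf e)$ and $\omega^{-1}(c+j)$. Only the entry $(B,B)$ is lost. Thus the sum is now $J-I$, and in particular every $(p^j,q^j)$ is a link.

Translating $c$ by an element of $H$ does not change the colour of $(c,a)$, so all these links are invariant. In the links of (a) and (b), $\phi(p-q)=1$ throughout. The profile in (a) follows from the description of $q^j$ above. In (b), both $q^0$ and $q^{-\mathbf e}$ are $g$-to-one. $\Box$

By Lemma 4.2 (c), the cyclic links in (a) should be accompanied by flat links, which this tiling lacks. We obtain them by exchanging some plain links.

For $w\in Z\setminus Z_0$, the nine plain links with $j\in\mathbb Z_3\times\mathbb Z_3\times\{w\}$ will be called a *slot*. There are $2g$ slots. Put $\mathbf n_0=\{g,g,g\}$ and, for $0\le i\le f$,
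$$\mathbf n_{2i+1}=\{g+3^i,\;g,\;g-3^i\},\qquad \mathbf n_{2i+2}=\{g+2\cdot3^i,\;g-3^i,\;g-3^i\}.$$

**Lemma 4.4** Let $1\le l\le2f+1$. The links of any slot can be exchanged for nine links with the same sum of matrices, of which three are flat with profile $\mathbf n_l$, two are cyclic with profile $\mathbf n_{l+1}$, and four are cyclic with profile $\mathbf n_0$.

**Proof :** Let $\zeta(B)$ be the $Z$-coordinate of $\omega(B)$. The sum of the matrices in slot $w$ has $(A,B)$th entry $1$ if $\zeta(B)=\zeta(A)+w$, and $0$ otherwise.

Let $(k_0,k_1,k_2)$ be $(3^i,0,0)$ if $l=2i+1$, and $(3^i,2\cdot3^i,0)$ if $l=2i+2$. Then $k=k_0+k_1+k_2\le g$. Give the $9g$ factors in each fibre of $\zeta$ labels $(\alpha,\beta,\delta)\in\mathbb Z_3^3$. Use each label $k_\alpha$ times if $\delta\ne0$, and $k_\alpha+g-k$ times if $\delta=0$.

For $(\epsilon,\eta)\in\mathbb Z_3^2$, define a link by
$$\begin{array}{lll}
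q=(\alpha+\eta\delta-\delta^2,\;\beta,\;\zeta),&p=q+(0,\eta,w)&\text{if }\epsilon=0,\\[2pt]
q=(\alpha+\eta\delta,\;\beta-\delta,\;\zeta),&p=q+(\epsilon,\eta+2\delta,w)&\text{if }\epsilon\ne0.
\end{array}$$

Let $A$ and $B$ have labels $(\alpha,\beta,\delta)$ and $(\bar\alpha,\bar\beta,\bar\delta)$, and consider the equation $p(A)=q(B)$. Its third coordinate says that $\zeta(B)=\zeta(A)+w$. Its second coordinate says that $\eta=\bar\beta-\beta$ if $\epsilon=0$, and that $\eta=\bar\beta-\beta-\delta-\bar\delta$ if $\epsilon\ne0$. In both cases its first coordinate then becomes
$$\epsilon=\bar\alpha-\alpha-(\bar\beta-\beta-\delta-\bar\delta)(\delta-\bar\delta).$$
So when $\zeta(B)=\zeta(A)+w$, exactly one $(\epsilon,\eta)$ satisfies the equation. Hence the sum of the matrices is unchanged.

The frequencies of the labels do not depend on $\beta$ or $\zeta$, so the new links are invariant. Those with $\epsilon=0$ are flat, as $w\ne0$. The others are cyclic.

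The function $\delta\mapsto\eta\delta-\delta^2=\eta^2-(\delta+\eta)^2$ takes the value $\eta^2$ once and the value $\eta^2-1$ twice. So the three flat links have profile
$$\{2k_\alpha+k_{\alpha-1}+g-k:\alpha\in\mathbb Z_3\}=\mathbf n_l.$$
The two cyclic links with $\eta=0$ have profile
$$\{3k_\alpha+g-k:\alpha\in\mathbb Z_3\}=\mathbf n_{l+1}.$$
In the remaining four links, every out-degree is $k+(g-k)=g$. $\Box$

**Proof of Theorem 4.1 :** For $1\le l\le2f+1$, put
$$\theta_l=\rho g\,(2\rho/3)^{l-1},\qquad\text{so that}\quad\theta=\sum_l\theta_l<3g/4.$$
Let $R$ be a common denominator of the $\theta_l$, and take $R$ copies of the tiling of Lemma 4.3. Together they have $2gR$ slots. For each $l$, carry out the $l$th exchange of Lemma 4.4 in $R\theta_l$ slots, using no slot twice.

We still have $R$ tilings. Give each of their links weight $1/R$, and group the links as follows.

1. Cyclic links of profile $\mathbf n_1$ have total weight $3g$. Flat links of this profile have weight $3\theta_1=\rho\cdot3g$.
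2. For $2\le l\le2f+1$, cyclic links of profile $\mathbf n_l$ have weight $2\theta_{l-1}$. Flat links of this profile have weight $3\theta_l=\rho\cdot2\theta_{l-1}$.
3. Cyclic links of profile $\mathbf n_{2f+2}=\{3g,0,0\}$ have zero matrix, since $p$ and $q$ take their values in different cosets of $H$.
4. The cyclic links of profile $\mathbf n_0$ from Lemmas 4.3 (b) and 4.4 have weight $2+4\theta$. All the remaining links are plain. Those outside the slots already have weight $6g-2\ge1+3g/2>\rho(2+4\theta)$.

By Lemma 4.2 each group is realisable. Clearing denominators gives lists of panels and tilings to which Lemma 4.1 applies, with $m=rg=(t+1)^2/27$. $\Box$

**Remark 4.1:** The values of $s$ given by this proof are far too large for practical use. The theorem shows that an upper bound on $m_2(s,t)$ which depends only on $t$ cannot be $o(t^2)$. We have not determined the best constant, nor the order of growth when $t+1$ is not a power of $3$.

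### 4.2 Designs of type 3

**Notation 4.2** Let $s\ge5$ be an odd prime power and $F$ the field of order $s$. Let $C_0$ and $C_1$ be the sets of non-zero squares and of non-squares, $\bar C_i=C_i\cup\{0\}$, and $\chi$ the quadratic character. For $\nu\in C_1$, let $\mathcal E_\nu$ be the group of $F$-rational points of the elliptic curve $y^2=x(x-1)(x-\nu)$, and let
$$W_\nu=\{\xi\in C_0:(\xi-1)(\xi-\nu)\in C_0\}.$$

The construction follows the pattern of $d_3^*$ in Bagchi and Bagchi (2020). The new ingredient is the free parameter $\nu$.

**The set up :** The units are the triples $(a,b,i)$ with $a\in\bar C_0$, $b\in F$ and $i\in\{0,1\}$. Take $\mathcal B=W_\nu\cup\{\infty\}$, and give each factor two slopes:
$$(x_\xi^0,x_\xi^1)=(\xi,-\nu/\xi)\quad(\xi\in W_\nu),\qquad(x_\infty^0,x_\infty^1)=(\nu,-\nu).$$
The level of $B$ on the unit $(a,b,i)$ is $b+ax_B^i$, with one exception: the factor $\infty$ has an extra level $*$ on the units $(0,b,1)$.

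**The design $d_\nu$ :** The unit $(a,b,i)$ receives the treatment $(b,i)$.

**Theorem 4.2** For every odd prime power $s\ge5$ and every non-square $\nu\in F$, $d_\nu$ is an AOB design of type 3 with $|\mathcal E_\nu|/4$ blocking factors.

**Proof :** *The setting.* Consider the product $(x_A^0-x_B^0)(x_A^1-x_B^1)$. For distinct $\xi,\xi'\in W_\nu$ it is $\nu(\xi-\xi')^2/(\xi\xi')$. For the pair $\xi,\infty$ it is $\nu(\xi-1)(\xi-\nu)/\xi$. Both are non-squares.

So for $A\ne B$ and $y\ne y'$ in $F$, the equation $a(x_A^i-x_B^i)=y-y'$ has exactly one solution $(a,i)$ with $a\in C_0$. This gives $M_{AB}(y,y')=1$. Equal levels, and the level $*$, occur only on the units with $a=0$. Inspecting these units gives $M_{\xi\xi'}=I+J$ and $M_{\xi\infty}=J$.

*Balance.* On the treatments $(b,0)$ and $(b,1)$, every $\xi\in W_\nu$ takes the levels
$$b+\bar C_0\quad\text{and}\quad b-\bar C_1$$
respectively. The factor $\infty$ takes the levels
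$$b+\bar C_1\quad\text{and}\quad(b-C_1)\cup\{*\}.$$
Each of these levels occurs once.

For $z\ne0$, let $\lambda_i(z)$ be the number of ways of writing $z$ as a difference of two elements of $\bar C_i$. Multiplication by a non-zero element fixes or interchanges $\bar C_0$ and $\bar C_1$. Hence $\lambda_0+\lambda_1$ is constant, and its value is $2r(r-1)/(s-1)=r$. So all the $N_\xi'$ are the incidence matrix of the same BIBD, and $N_\xi'N_{\xi'}=r(I+J)=rM_{\xi\xi'}$.

Since $C_1$ is the complement of $\bar C_0$, it represents $z$ as a difference in $s-2r+\lambda_0(z)=\lambda_0(z)-1$ ways. So two levels of $\infty$ lying in $F$ occur together with $r-1$ treatments. The level $*$ occurs together with each other level $|C_1|=r-1$ times. Thus $N_\infty'$ is also the incidence matrix of a BIBD.

*Adjusted orthogonality of $\xi$ and $\infty$.* For $y,y'\in F$, the $(y,y')$th entry of $N_\xi'N_\infty$ is
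$$|\{b:y-b\in\bar C_0,\ y'-b\in\bar C_1\}|+|\{b:b-y\in\bar C_1,\ b-y'\in C_1\}|.$$
The substitution $b\mapsto y+y'-b$ turns the second set into $\{b:y-b\in C_1,\ y'-b\in\bar C_1\}$. So the sum is $|\bar C_1|=r$. The $(y,*)$th entry is $|\bar C_1|$ too. Hence $N_\xi'N_\infty=rJ$.

*The number of factors.* We have $\sum_x\chi((x-1)(x-\nu))=-1$ and $\sum_x\chi(x(x-1)(x-\nu))=|\mathcal E_\nu|-s-1$. Therefore
$$\sum_{x\in F}\bigl(1+\chi(x)\bigr)\bigl(1+\chi((x-1)(x-\nu))\bigr)=|\mathcal E_\nu|-2.$$
The terms with $x=0,1,\nu$ are $0,2,0$ respectively. The others add up to $4|W_\nu|$. So $m=|W_\nu|+1=|\mathcal E_\nu|/4$. $\Box$

For $s\equiv3\pmod4$, the choice $\nu=-1$ gives a variant of $d_3^*$. The curve is then $y^2=x^3-x$, which has $s+1$ points, and this explains the number $(s+1)/4$. Other curves have more points.

**Lemma 4.5** If $m$ is a positive integer with $|4m-s-1|\le2\sqrt s$ and $\gcd(4m-1,s)=1$, then $|\mathcal E_\nu|=4m$ for some $\nu\in C_1$.

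The proof is in the Appendix.

**Theorem 4.3** Let $s\ge5$ be an odd prime power and $m^*=\lfloor(\sqrt s+1)^2/4\rfloor$. Then $m_3(s)\ge m^*-1$. If $\gcd(4m^*-1,s)=1$, and in particular if $s$ is prime, then $m_3(s)\ge m^*$.

**Proof :** We have
$$0<2\sqrt s-4<4m^*-s-1\le2\sqrt s<s.$$
So both $m^*$ and $m^*-1$ satisfy the first condition of Lemma 4.5. If $s$ is prime, then $m^*$ satisfies the second. In general the characteristic of $F$ cannot divide both $4m^*-1$ and $4m^*-5$, so one of $m^*$ and $m^*-1$ satisfies it. Now apply Theorem 4.2. $\Box$

The gain is already visible in small cases.

| $s$ | $\nu$ | $W_\nu$ | factors in $d_\nu$ | factors in $d_3^*$ |
|---|---|---|---|---|
| 7 | 5 | 2, 4 | 3 | 2 |
| 11 | 7 | 3, 5, 9 | 4 | 3 |
| 13 | 7 | 4, 9, 10, 12 | 5 | not defined |
| 19 | 8 | 4, 5, 6, 11, 16, 17 | 7 | 5 |

**Remark 4.2:** By Hasse's theorem, no $d_\nu$ has more than $m^*$ factors. We do not know where $m_3(s)$ lies between the bounds of Theorems 4.3 and 3.1 (c).

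## 5 Appendix

We prove Lemma 4.5. Auer and Top (2002) determined the orders of Legendre curves over finite fields. We need in addition that the parameter is a non-square, so we give an argument along the same lines.

We use the following case of the theorems of Waterhouse (1969) and Rück (1987). *Let $s$ be an odd prime power. Let $a$ be an integer prime to $s$, with $|a|\le2\sqrt s$ and $s+1-a=4k$ for an integer $k$. Then some elliptic curve over $F$ has group $\mathbb Z_2\times\mathbb Z_{2k}$.*

Such a curve has an equation
$$y^2=(x-e_1)(x-e_2)(x-e_3)\tag{5.1}$$
with distinct $e_i\in F$. Its quadratic twist is obtained by multiplying the $e_i$ by a non-square, and has $2s+2-4k$ points.

**Proof of Lemma 4.5 :** It is enough to find a curve (5.1) with $4m$ points for which, after renumbering the roots, $\nu=(e_3-e_1)/(e_2-e_1)$ is a non-square. Indeed, by interchanging $e_2$ and $e_3$ we may then assume that $e_2-e_1$ is a square. The substitution $x\mapsto e_1+(e_2-e_1)x$, with a rescaling of $y$, gives the curve $y^2=x(x-1)(x-\nu)$.

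*Case 1: $s\equiv3\pmod4$.* Take a curve with group $\mathbb Z_2\times\mathbb Z_{2m}$. The three ratios obtained from $\nu$ by cyclic renumbering have product $-1$. So one of them is a non-square.

*Case 2: $s\equiv1\pmod4$.* Exactly one of $m$ and $(s+1)/2-m$ is even. Call it $k$, and take a curve with group $\mathbb Z_2\times\mathbb Z_{2k}$. The order of its twist is $4$ modulo $8$. So neither of the two curves has a subgroup $\mathbb Z_4\times\mathbb Z_4$ of rational points. Let (5.1) be the one with $4m$ points.

Suppose $e_1-e_2=\alpha^2$ and $e_1-e_3=\beta^2$ with $\alpha,\beta\in F$. With $X=x-e_1$ we have
$$X(X+\alpha^2)(X+\beta^2)-(\alpha+\beta)^2X^2=X(X-\alpha\beta)^2.$$
So the line $y=(\alpha+\beta)X$ through $(e_1,0)$ is tangent to the curve at a rational point, and $(e_1,0)$ is twice that point.

Hence, if all the differences $e_i-e_j$ were squares, the curve would contain $\mathbb Z_4\times\mathbb Z_4$. If they were all non-squares, its twist would. So two of the differences have opposite quadratic characters. These two differences share an index, and $-1$ is a square, so they give the required ratio. $\Box$
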